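# Global Convergence of Particle Swarm Optimization without Well-Prepared Initial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time model of particle swarm optimization with inertia and anisotropic noise, with and without memory. Huang, Qiu and Riedl proved that its mean-field dynamics converges under well-preparation conditions, which tie the parameters and the initial law to the weight parameter $\alpha$. We remove these conditions for objectives with a unique minimizer and quadratic growth. The initial law needs only finite fourth moments and a mild nondegeneracy, and its support may be far from the minimizer. Under a mean-square stability condition, the swarm reaches squared error $O(\log\alpha/\alpha)$ in time $O(\log\alpha)$. This condition is sharp when there is no attraction to the personal best. Under a second explicit condition, also independent of $\alpha$, the error bound persists for all time and the swarm converges exponentially fast to a single point. The proof also applies directly to finitely many particles with memory, and polynomially many particles in the inverse accuracy suffice.

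## 1. Introduction

Swarm methods look for a global minimizer $x^*$ of a function $\mathcal E:\mathbb R^d\to\mathbb R$ by letting many agents exchange function values. Particle swarm optimization (PSO), due to Kennedy and Eberhart [9], is among the best known. Its particles have inertia, and they are attracted both to the best point they have visited and to the best point known to the swarm. The basic theoretical question is whether such a swarm finds $x^*$ before it collapses.

We consider the formulation of Grassi and Pareschi [5]. Each of $N$ particles has a position $X^i$, a personal best $Y^i$ and a velocity $V^i$, which obey

$$
\begin{aligned}
dX^i_t&=V^i_t\,dt,\\
dY^i_t&=\kappa S(X^i_t,Y^i_t)(X^i_t-Y^i_t)\,dt,\\
m\,dV^i_t&=\big(-\gamma V^i_t+\lambda_1(Y^i_t-X^i_t)+\lambda_2(u_t-X^i_t)\big)dt\\
&\quad+\sigma_1\operatorname{diag}(Y^i_t-X^i_t)\,dB^{1,i}_t+\sigma_2\operatorname{diag}(u_t-X^i_t)\,dB^{2,i}_t .
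\end{aligned}\tag{1.1}
$$

Here $S(x,y)=1+\theta+\tanh\big(\beta(\mathcal E(y)-\mathcal E(x))\big)\in[\theta,2+\theta]$. The initial states have common law $f_0$, and all initial states and Brownian motions are independent. The consensus point is

$$
u_t=y_\alpha(\rho_{Y,t}),\qquad y_\alpha(\varrho):=\frac{\int y\,e^{-\alpha\mathcal E(y)}\,d\varrho(y)}{\int e^{-\alpha\mathcal E(y)}\,d\varrho(y)},\tag{1.2}
$$

where $\rho_{Y,t}$ is the empirical measure of the personal bests. We assume $m,\gamma,\lambda_2,\sigma_2,\kappa,\theta,\beta,\alpha>0$, and that $\lambda_1,\sigma_1$ are both positive or both zero. We write $\lambda=\lambda_1+\lambda_2$.

In the *mean-field dynamics*, denoted by $N=\infty$, there is one particle and $\rho_{Y,t}$ is the law of $Y_t$. In the model *without memory*, $\lambda_1=\sigma_1=0$ and the equation for $Y$ is replaced by $Y=X$.

We write $\langle\cdot\rangle$ for the average over the particles if $N<\infty$, and for the expectation if $N=\infty$. The distance of the swarm from consensus at $x$ is measured by

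$$
\Delta_t(x):=\big\langle |X_t-x|^2+|Y_t-x|^2+|V_t|^2\big\rangle .
$$

### 1.1. Contribution

The main theorems of Huang, Qiu and Riedl [8, Sections 2 and 3] show that the mean-field swarm converges exponentially fast to a point $\tilde x$, and they estimate $\mathcal E(\tilde x)$ by the Laplace principle. Their hypotheses bound

$$
1\big/\mathbb E\big[e^{-\alpha(\mathcal E(Y_0)-\min\mathcal E)}\big]
$$

in terms of the other parameters, and they require a concentrated initial law. This quantity diverges as $\alpha\to\infty$ unless $Y_0$ is already a minimizer with positive probability. Apart from that case, for fixed parameters and fixed $f_0$, the hypotheses fail in the limit needed for high accuracy.

We fix the parameters and $f_0$ first and prove three results, each with and without memory.

1. Under a linear stability condition P1, the mean-field swarm satisfies $\Delta_t(x^*)\le C(e^{-\chi t}+t/\alpha)$ for $t\le\alpha/C$ (Theorem 2.7). If $\lambda_1=\sigma_1=0$, then P1 reads $\sigma_2^2<2\gamma\lambda_2$ for every inertia $m$, and it is also necessary.

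2. Under a further explicit condition P2, for all large $\alpha$,
$$
\Delta_t(x^*)\le C\Big(e^{-\chi t}+\frac{\log\alpha}{\alpha}\Big)\qquad\text{for all }t\ge0,
$$
and the swarm converges to a point at an exponential rate independent of $\alpha$ (Theorem 3.3). This is our main result.

3. Under the same conditions, $N\ge(\varepsilon\delta)^{-C}$ particles reach accuracy $\varepsilon$, keep it forever and form consensus, with probability at least $1-\delta$ (Theorem 4.1). The required $N$ does not grow with $\alpha$. The finite-particle result of [8, Section 4] excludes memory, concerns a finite horizon, and has constants that grow at least exponentially in $\alpha$.

Neither P1 nor P2 involves $\alpha$ or $f_0$, and $x^*$ need not lie in the initial support. Unlike [8], we require a unique minimizer. Remark 2.8 shows that the conclusion can fail for several minimizers once well-preparation is dropped.

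### 1.2. Prior Arts

The analysis in [8] extends the variance method of Carrillo, Choi, Totzeck and Tse [2] for consensus-based optimization (CBO), the first-order model introduced in [10]. Three recent papers treat second-order dynamics.

- Hoffmann, Kim and Teegavarapu [7] examine the hypotheses of [8] under the coupling of drift and noise found in classical PSO. They conclude that the available convergence theory is local, and they leave a global guarantee open.
- Ha, Hoffmann and Kim [6] prove uniform-in-time propagation of chaos without memory. Their objective is bounded, and their admissible noise is exponentially small in $\alpha$.
- Borghi, Huang and Kim [1] prove convergence to a neighborhood of $x^*$ for a time-discrete model without memory. They add a noise floor, which supplies mass near $x^*$ and prevents exact consensus.

For first-order CBO, Fornasier, Klock and Riedl [3] proved convergence to a prescribed accuracy when $x^*$ lies in the initial support. Riedl [11] extended this to memory. For isotropic noise, the support condition is removed by the positivity results of Fornasier and Sun [4] and Sun [12].

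From [3, 11] we take the plan of combining a quantitative Laplace principle with a mass bound obtained from a test function. Lemma 2.3 is a variant of their mass bound. Quadratic functionals with position–velocity cross terms appear in [8], and the fact that exponential weighting lowers the mean objective appears in [10]. The variable $X+mV/\gamma$ and the cross term $\nabla F(x)\cdot v$ used below are classical tools for damped second-order systems.

The two main new steps are a transport argument that works against an arbitrary bounded adapted consensus point (Lemma 2.4), and a local Lyapunov function that is independent of $\alpha$ and $N$ (Lemma 3.1).

### 1.3. Organization

Section 2 shows that the swarm finds $x^*$. Section 3 shows that it stays there and forms consensus. The auxiliary results cover finite and infinite $N$ together, and Section 4 applies them to finite swarms. Section 5 lists what remains open.

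## 2. Mean-Field Analysis of PSO on Long Finite Horizons

**Assumption 2.1.** There are $x^*\in\mathbb R^d$ and $a,L>0$ such that, for all $x,x'\in\mathbb R^d$,

- **A1.** $\mathcal E(x)-\mathcal E(x^*)\ge a|x-x^*|^2$;
- **A2.** $|\mathcal E(x)-\mathcal E(x')|\le L(|x-x^*|+|x'-x^*|)\,|x-x'|$.

The initial law satisfies

- **A3.** $f_0$ has finite fourth moments, and $\mathbb P(X_{0,k}\ne z_k\text{ for all }k=1,\dots,d)>0$ for every $z\in\mathbb R^d$.

These assumptions are in force throughout. They allow nonsmooth objectives with arbitrarily many local minima. The second part of A3 holds whenever $X_0$ has a density, however small or remote its support.

To bound $|\tilde x-x^*|$, the paper [8] assumes that $\mathcal E\in\mathcal C^2$ has a bounded Hessian and satisfies $|x-x^*|\le(\mathcal E(x)-\min\mathcal E)^\nu/\eta$. For a unique minimizer these hypotheses imply A1 and A2. The Hessian bound gives A2, and hence $r\le Cr^{2\nu}$ for all $r>0$. This forces $\nu=1/2$, which is A1.

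In all proofs we normalize $x^*=0$ and $\mathcal E(0)=0$, so that $a|x|^2\le\mathcal E(x)\le L|x|^2$. Constants $c,C>0$ may depend on $d$, $\mathcal E$, $f_0$ and the parameters, but not on $\alpha$, $N$ or $t$. For the model without memory, the variable $Y-X$ and all terms containing $\kappa$ are omitted.

### 2.1. Well-Posedness of PSO

For $N<\infty$, the coefficients of (1.1)–(1.2) are locally Lipschitz with linear growth, so there is a unique global strong solution. For $N=\infty$, it is shown in [8, Sections 2.1 and 3.1] that A1, A2 and finite fourth moments give a unique global strong solution, with continuous paths and fourth moments bounded on compact time intervals. Positivity of $\lambda_1,\sigma_1$ plays no role in that argument. In both cases $u$ is continuous.

For $N=\infty$ we set $1/N=0$. All averages are then deterministic, and the stochastic integrals below have mean zero.

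We also use (1.1) with $u$ replaced by a *control*, meaning a bounded progressively measurable process that is deterministic if $N=\infty$. This equation has a unique global solution as well. By pathwise uniqueness, if the control agrees with the true consensus point before a stopping time, then the controlled and true swarms agree up to that time.

### 2.2. Transport of Mass to the Global Minimizer

We begin with the form of the Laplace principle that we need.

**Lemma 2.2.** *Let $\varrho$ be a probability measure with finite second moment. Put $Z_\alpha=\int e^{-\alpha\mathcal E}d\varrho$ and $d\varrho^\alpha=Z_\alpha^{-1}e^{-\alpha\mathcal E}d\varrho$. For every $r>0$,*

$$
a|y_\alpha(\varrho)|^2\le\int\mathcal E\,d\varrho^\alpha\le-\frac{\log Z_\alpha}{\alpha}\le\min\Big\{\int\mathcal E\,d\varrho,\ \ Ldr^2-\frac{\log\varrho([-r,r]^d)}{\alpha}\Big\}.
$$

*Proof.* The first inequality follows from A1 and Jensen's inequality. The second says that the relative entropy of $\varrho^\alpha$ with respect to $\varrho$ is nonnegative. For the third, use $Z_\alpha\ge\exp(-\alpha\int\mathcal E\,d\varrho)$ and $Z_\alpha\ge e^{-\alpha Ldr^2}\varrho([-r,r]^d)$. ∎

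The next lemma keeps a fraction of the particles in a cube when their drift is dominated by their noise. The noise is allowed to vanish.

**Lemma 2.3.** *Let $h,r,\Lambda,\mu>0$. For each particle let $A^i\in\mathcal F_{t_0}$, and let $\xi^i$ be an $\mathbb R^d$-valued process on $[t_0,t_0+h]$ with*

$$
\xi^i_{t_0}=0,\qquad d\xi^i_k=b^i_k\,dt+dM^i_k,\qquad d[M^i_k]=(s^i_k)^2dt,
$$

*where the $M^i_k$ are mutually orthogonal continuous local martingales. Suppose that on $A^i$, until $|\xi^i|_\infty$ reaches $r$,*

$$
|b^i_k|\le\Lambda s^i_k,\qquad 0\le s^i_k\le\Lambda r .
$$

*Put $\tilde A^i=A^i\cap\{\sup_t|\xi^i_t|_\infty<r\}$, $\nu=4d\Lambda^2$ and $\mu'=\frac\mu2e^{-\nu h}$. Then*

$$
\mathbb P\big(\langle\mathbf 1_A\rangle\ge\mu,\ \langle\mathbf 1_{\tilde A}\rangle<\mu'\big)\le\frac1{N\mu'^2}.
$$

*Proof.* Stop $\xi^i$ when $|\xi^i|_\infty$ reaches $r$. Dropping the index $i$, set

$$
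\vartheta_k=\frac{\pi\xi_k}{2r},\qquad \eta_k=\frac{\pi s_k}{2r},\qquad \phi=\mathbf 1_A\prod_{k}\cos^2\vartheta_k .
$$

On $A$ and before stopping, $\eta_k\le\pi\Lambda/2$. The drift of $\cos^2\vartheta_k$ is then at least

$$
\eta_k^2(\sin^2\vartheta_k-\cos^2\vartheta_k)-2\Lambda\eta_k|\sin\vartheta_k\cos\vartheta_k|\ \ge\ -(\eta_k^2+\Lambda^2)\cos^2\vartheta_k\ \ge\ -4\Lambda^2\cos^2\vartheta_k .
$$

Thus $\phi$ has drift at least $-\nu\phi$, and its quadratic variation grows at rate at most $\sum_k\eta_k^2\le\nu$. Itô's formula and averaging give

$$
e^{\nu h}\langle\phi_{t_0+h}\rangle\ge\langle\mathbf 1_A\rangle+\mathcal M,\qquad \mathbb E\mathcal M^2\le\frac{e^{2\nu h}}{2N},
$$

where the second bound uses orthogonality, and $\mathcal M=0$ if $N=\infty$. Since $\phi_{t_0+h}\le\mathbf 1_{\tilde A}$, the event in the statement implies $\mathcal M<-\mu/2$. Chebyshev's inequality finishes the proof. ∎

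Put $W=X+\frac m\gamma V$. Equation (1.1) gives

$$
\begin{aligned}
\dot X&=\tfrac\gamma m(W-X),\qquad \dot Y=\kappa S\,(X-Y),\\
\gamma\,dW&=\big(\lambda_1(Y-X)+\lambda_2(u-X)\big)dt+\sigma_1\operatorname{diag}(Y-X)\,dB^1+\sigma_2\operatorname{diag}(u-X)\,dB^2 .
\end{aligned}\tag{2.1}
$$

The noise acts on $W$, but its strength depends on $X$, which lags behind. Hence $W$ can cross the hyperplanes $\{w_k=u_k\}$ without losing its noise. This is where we use inertia.

Call points $x^1,\dots,x^n$ *$\rho$-separating* if for every $z\in\mathbb R^d$ there is $l$ with $\min_k|x^l_k-z_k|\ge3\rho$. Write

$$
\mathcal B(g,r)=\{(w,x,y):|w-g|_\infty,\,|x-g|_\infty,\,|y-g|_\infty\le r\},\qquad \pi_t(G)=\langle\mathbf 1_G(W_t,X_t,Y_t)\rangle .
$$

**Lemma 2.4.** *Let $D\ge1$, $R>0$ and $n\in\mathbb N$. There are $T,\nu>0$ such that the following holds for all $\rho,\mu>0$, $t_0\ge0$ and $h\ge T$.*

*Let $x^1,\dots,x^n$ be $\rho$-separating, let $|g|_\infty\le D\rho$, and let the swarm be driven by a control with $|u_t|\le R\rho$ on $[t_0,t_0+h)$. Put*

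$$
G_l=\mathcal B(0,D\rho)\cap\{|x-x^l|_\infty\le\rho\},\qquad\mu'=\tfrac\mu2e^{-\nu h}.
$$

*Outside an event of probability at most $n/(N\mu'^2)$, the bound $\min_l\pi_{t_0}(G_l)\ge\mu$ implies*

$$
\inf_{t\in[t_0,t_0+h]}\pi_t\big(\mathcal B(0,(D+1)\rho)\big)\ge\mu',\qquad \pi_{t_0+T}\big(\mathcal B(g,\rho/2)\big)\ge\mu' .\tag{2.2}
$$

*Proof.* We use an elementary consequence of variation of constants. If $\dot\zeta=k_t(\eta_t-\zeta)$ with scalar $k_t\ge k_0>0$, and $|\eta-z|_\infty\le r$ on $[s,t]$, then

$$
(|\zeta_t-z|_\infty-r)_+\le e^{-k_0(t-s)}(|\zeta_s-z|_\infty-r)_+ .\tag{2.3}
$$

Set

$$
\tau=\frac{m}{2\gamma(D+1)},\qquad T=\tau+\Big(\frac m\gamma+\frac1{\kappa\theta}\Big)\log\big(16(D+1)\big).
$$

*Step 1: Clocks.* For each $l$ define the adapted process

$$
\varphi_l(t)=\min\Big\{1,\ \frac n\tau\int_{t_0}^{t\wedge(t_0+\tau)}\mathbf 1\big\{\min_k|u_{s,k}-x^l_k|\ge3\rho\big\}\,ds\Big\}.
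$$

At each time at least one of the $n$ indicators equals one. Hence $\varphi_l(t_0+\tau)=1$ for at least one, possibly random, index $l$.

*Step 2: Tubes.* Fix any $l$, and let $A^i$ be the event that particle $i$ lies in $G_l$ at time $t_0$. For each particle put

$$
\Gamma_t=(1-\varphi_l(t))W_{t_0}+\varphi_l(t)g,\qquad \xi_t=W_t-\Gamma_t .
$$

We check the hypotheses of Lemma 2.3 with $r=\rho/4$. On $A^i$ and before exit, $|W|_\infty\le(D+1)\rho$. By (2.3), the same bound holds for $X$ and then for $Y$. The noise strength of $\xi_k$ therefore satisfies

$$
s_k=\frac1\gamma\big(\sigma_1^2(Y-X)_k^2+\sigma_2^2(u-X)_k^2\big)^{1/2}\le\frac{2\sigma_1(D+1)+\sigma_2(R+D+1)}{\gamma}\,\rho .
$$

The drift of $W_k$ has modulus at most $(\lambda_1/\sigma_1+\lambda_2/\sigma_2)s_k$, with the convention $0/0=0$.

It remains to bound $\dot\Gamma$. Since $|\dot X|_\infty\le2(\gamma/m)(D+1)\rho=\rho/\tau$, we have $|X-x^l|_\infty\le2\rho$ up to time $t_0+\tau$. Whenever $\dot\varphi_l\ne0$, it follows that $|u_k-X_k|\ge\rho$, and so $s_k\ge\sigma_2\rho/\gamma$, for every $k$. Consequently, for almost every time,

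$$
|\dot\Gamma_k|\le\frac{2Dn\gamma}{\tau\sigma_2}\,s_k .
$$

Lemma 2.3 thus applies with a constant $\Lambda$ depending only on $D,R,n$ and the parameters in (1.1). Take a union bound over $l$. Outside an event of probability $n/(N\mu'^2)$, each of the $n$ groups retains mass at least $\mu'$ in its tube during all of $[t_0,t_0+h]$. This gives the first bound in (2.2).

*Step 3: Arrival.* Choose $l$ with $\varphi_l(t_0+\tau)=1$. The retained particles of this group satisfy $|W_t-g|_\infty\le\rho/4$ for $t\ge t_0+\tau$. Their $X$ and $Y$ are always within $2(D+1)\rho$ of $g$. By (2.3), we have $|X-g|_\infty\le3\rho/8$ after a further time $(m/\gamma)\log(16(D+1))$. A second application gives $|Y-g|_\infty\le\rho/2$ at time $t_0+T$. ∎

The constants in Lemma 2.4 do not depend on the scale $\rho$, so the lemma can be iterated.

**Proposition 2.5.** *There are $T,C_0>0$ such that, for all $N\le\infty$, $\alpha>0$ and $t_*\in[T,\alpha/C_0]$, the solution of (1.1)–(1.2) satisfies*

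$$
|u_t-x^*|^2\le C_0\Big(4^{-t/T}+\frac{t_*}{\alpha}\Big)\qquad\text{for all }t\in[0,t_*]\tag{2.4}
$$

*with probability at least $1-e^{C_0t_*}/N$.*

*Proof. Step 1: The initial groups.* By A3, the open sets $\{z:\min_k|x_k-z_k|>1/j\}$, with $x$ in the support of $X_0$ and $j\in\mathbb N$, cover the compact space $[-\infty,\infty]^d$. A finite subcover gives $\rho_0>0$ and $\rho_0$-separating points $x^1,\dots,x^n$ in that support. Points may be repeated, so we assume $n\ge d+1$.

Choose $D\ge6d+1$ so large that all the corresponding sets $G_l$ have positive initial probability, say at least $2\mu_0$. By Chebyshev's inequality, $\min_l\pi_0(G_l)\ge\mu_0$ outside an event of probability $n/(N\mu_0^2)$.

*Step 2: The later groups.* Let $\rho_j=2^{-j}\rho_0$. For $j\ge1$ put $x^{j,l}=6l\rho_j(1,\dots,1)$, where $l=0,\dots,d$. Given $z$, each coordinate $k$ satisfies $|z_k-6l\rho_j|<3\rho_j$ for at most one $l$. These $d+1$ points are therefore $\rho_j$-separating. Since $D\ge6d+1$, the box $\mathcal B(x^{j,l},\rho_j)$ lies in the corresponding set $G_l$ at scale $\rho_j$.

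*Step 3: Iteration.* Define $K>0$ by $aK^2=Ld(D+1)^2+1$. Take $T,\nu$ from Lemma 2.4 with $R=2K$, and put $C_1=\nu+T^{-1}\log(2/\mu_0)$. Let $J\ge0$ be the largest integer such that

$$
(J+1)T\le t_*\qquad\text{and}\qquad C_1t_*\le\alpha\rho_J^2 .\tag{2.5}
$$

It exists if $C_0\ge C_1/\rho_0^2$. Put $\rho(t)=\rho_{\min\{\lfloor t/T\rfloor,J\}}$. Let $\hat u_t$ be the projection of $u_t$ onto the closed ball of radius $2K\rho(t)$. Consider the swarm driven by $\hat u$, with the same initial data and Brownian motions, and denote its masses by $\hat\pi_t$.

For $j<J$, apply Lemma 2.4 on $[jT,(j+1)T]$ at scale $\rho_j$, once for each target $x^{j+1,l}$. Its conclusions provide the hypothesis at the next scale. Finally, apply it on $[JT,t_*]$ at scale $\rho_J$ with target $0$. All the mass bounds obtained are at least

$$
\mu_02^{-(J+1)}e^{-\nu t_*}\ge e^{-C_1t_*}.
$$

Thus

$$
\hat\pi_t\big(\mathcal B(0,(D+1)\rho(t))\big)\ge e^{-C_1t_*}\qquad\text{for all }t\le t_*,\tag{2.6}
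$$

outside an event of probability $n((d+1)J+2)e^{2C_1t_*}/N$. For large $C_0$ this is at most $e^{C_0t_*}/N$.

*Step 4: The projection is inactive.* Suppose (2.6) holds, and let $\varsigma=\inf\{t\le t_*:|u_t|>2K\rho(t)\}$, with $\inf\emptyset=\infty$. The two swarms agree on $[0,\varsigma\wedge t_*]$. On this interval, Lemma 2.2 and (2.5) give

$$
a|u_t|^2\le Ld(D+1)^2\rho(t)^2+C_1t_*/\alpha\le aK^2\rho(t)^2 .
$$

If $\varsigma\le t_*$, right-continuity would give $|u_\varsigma|\ge2K\rho(\varsigma)$, a contradiction. Hence $|u_t|\le K\rho(t)$ on $[0,t_*]$.

If $t<(J+2)T$, then $\rho(t)\le4\rho_02^{-t/T}$. If $(J+2)T\le t\le t_*$, the maximality of $J$ gives $\rho(t)^2=\rho_J^2<4C_1t_*/\alpha$. This proves (2.4) after enlarging $C_0$. ∎

### 2.3. Convergence of PSO to a Neighborhood of the Global Minimizer

Proposition 2.5 needs no further restriction on the parameters. For the whole swarm to follow the consensus point, a single particle must be stable.

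Put $P=Y-X$ and $Z=(X,P,V)$. In the variables $z=(x,p,v)$, with $y=x+p$, the generator of a particle is

$$
\begin{aligned}
\mathcal L_u={}&v\cdot\nabla_x-(\kappa Sp+v)\cdot\nabla_p+\frac{-\gamma v+\lambda_1p+\lambda_2(u-x)}m\cdot\nabla_v\\
&+\sum_k\frac{\sigma_1^2p_k^2+\sigma_2^2(u_k-x_k)^2}{2m^2}\,\partial_{v_k}^2 .
\end{aligned}
$$

Let $\ell_s$ be this operator in dimension $d=1$, with $u=0$ and with $\kappa S$ replaced by a constant $s$. Our stability condition is the following.

- **P1.** There is a positive definite quadratic form $q$ on $\mathbb R^3$ (on $\mathbb R^2$ without memory) such that $\ell_sq$ is negative definite for all $s\in[\kappa\theta,\kappa(2+\theta)]$.

It does not involve $\alpha$, $d$, $\mathcal E$ or $f_0$.

**Lemma 2.6.** *Suppose $\sigma_2^2<2\gamma\lambda_2$, and choose $\epsilon>0$ with $\delta_0:=2\gamma\lambda_2-(1+\epsilon)\sigma_2^2>0$. Then P1 holds without memory. With memory, it holds if*

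$$
(1+\epsilon)\sigma_1^2+\frac{\gamma^2\lambda_1^2}{\delta_0}<2m\kappa\theta\big((1+\epsilon)\lambda_1+\epsilon\gamma\kappa\theta\big).\tag{2.7}
$$

*In particular, it holds if $\lambda_1=\sigma_1=0$, or if $\kappa\theta$ is large enough.*

*Proof.* Take $b=(1+\epsilon)m\lambda_1+2\epsilon\gamma m\kappa\theta$ and

$$
q=(\gamma x+mv)^2+(1+\epsilon)\lambda_2mx^2+\epsilon m^2v^2+bp^2 .
$$

Direct calculation gives

$$
\ell_sq=-\delta_0x^2-2\epsilon\gamma mv^2-\big(2bs-(1+\epsilon)\sigma_1^2\big)p^2+2\gamma\lambda_1xp-4\epsilon\gamma m\kappa\theta\,pv .
$$

Without memory only the first two terms are present. With memory, completing squares shows that the form is negative definite if

$$
2bs-(1+\epsilon)\sigma_1^2>\gamma^2\lambda_1^2/\delta_0+2\epsilon\gamma m(\kappa\theta)^2 .
$$

For $s\ge\kappa\theta$ this follows from (2.7). ∎

Under P1 put $Q(z)=\sum_kq(x_k,p_k,v_k)$. Then $\langle Q(Z_t)\rangle$ is comparable to $\Delta_t(0)$. The terms of $\mathcal L_uQ$ that contain $u$ are bounded by $C(|u||z|+|u|^2)$. By Young's inequality there are $c_Q,C_Q>0$ with

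$$
\mathcal L_uQ\le-c_QQ+C_Q|u|^2 .\tag{2.8}
$$

**Theorem 2.7.** *Let $N=\infty$, and assume A1–A3 and P1. There are $C,\chi>0$ such that*

$$
\Delta_t(x^*)\le C\Big(e^{-\chi t}+\frac t\alpha\Big)\qquad\text{for all }\alpha\ge C\text{ and }0\le t\le\alpha/C .
$$

**Remark 2.8.** The following examples show why hypotheses of this kind are needed.

(i) *The noise threshold is sharp.* Let $\lambda_1=\sigma_1=0$, $\tilde X=X-\mathbb EX$ and $\tilde V=V-\mathbb EV$. Itô's formula gives

$$
\frac d{dt}\mathbb E\big[|\gamma\tilde X+m\tilde V|^2+\lambda_2m|\tilde X|^2\big]=(\sigma_2^2-2\gamma\lambda_2)\,\mathbb E|\tilde X|^2+\sigma_2^2|u-\mathbb EX|^2 .
$$

The expectation on the left is positive at time zero, by A3. If $\sigma_2^2\ge2\gamma\lambda_2$, then $\Delta_t(x^*)\ge c>0$ for all $t$ and $\alpha$.

(ii) *Some nondegeneracy of $f_0$ is needed.* A swarm started in $\{x_1=y_1=\text{const},\ v_1=0\}$ stays there.

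(iii) *Several minimizers cannot be allowed in general.* Let $\mathcal E$ be an even double well with $\mathcal E(0)>\min\mathcal E$, and let $f_0$ be even. The solution with control $u\equiv0$ has an even law, so it solves the mean-field equation for every $\alpha$. Under P1, (2.8) shows that it converges to the non-minimizer $0$.

*Proof of Theorem 2.7.* Fix $0<\chi<\min\{c_Q,T^{-1}\log4\}$. Apply Proposition 2.5 with $t_*=\max\{t,T\}$. By (2.8),

$$
\langle Q(Z_t)\rangle\le e^{-c_Qt}\langle Q(Z_0)\rangle+C_Q\int_0^te^{-c_Q(t-s)}|u_s|^2ds\le C\Big(e^{-\chi t}+\frac{t_*}\alpha\Big).
$$

If $t<T$, the term $t_*/\alpha$ is absorbed into $Ce^{-\chi t}$. ∎

## 3. Mean-Field Analysis of PSO on the Infinite Horizon

The mass bound (2.6) deteriorates with time, so the limit $t\to\infty$ at fixed $\alpha$ needs a different argument. We add one assumption.

- **A4.** $\mathcal E$ is $\mathcal C^2$ in a neighborhood of $x^*$.

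By A1, the matrix $H=\nabla^2\mathcal E(x^*)$ is positive definite. Write $|\xi|_H^2=\xi\cdot H\xi$, and let $K_H$ be the smallest constant such that $\sum_kH_{kk}\xi_k^2\le K_H|\xi|_H^2$ for all $\xi$. It equals $1$ for diagonal $H$, and it always lies between $1$ and the condition number of $H$. Our second parameter condition is

- **P2.** $\ \omega_1+\omega_2<1$, where $\displaystyle\ \omega_1=\frac{\sqrt{2m(\lambda_1+\lambda_2)}}{\gamma}\ $ and $\displaystyle\ \omega_2=K_H\max_{j:\lambda_j>0}\frac{\sigma_j^2}{\gamma\lambda_j}$.

### 3.1. Trapping and Consensus Formation

Put $\mathcal D=|x-u|^2+|p|^2+|v|^2$.

**Lemma 3.1.** *Assume A4, P1 and P2. There are constants $\varepsilon_0,c_1>0$ and a $\mathcal C^1$ function $\Psi(z)$, of class $\mathcal C^2$ in $v$, all independent of $\alpha$, such that*

$$
c|z|^2\le\Psi(z)\le C|z|^2,\qquad|\nabla\Psi(z)|\le C|z|,
$$

*and the following holds. For every distribution of $z$, with averages $\langle\cdot\rangle$, $y$-marginal $\varrho$ and $u=y_\alpha(\varrho)$,*

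$$
\langle\Psi\rangle\le\varepsilon_0\quad\Longrightarrow\quad\langle\mathcal L_u\Psi\rangle\le-c_1\langle\mathcal D\rangle .\tag{3.1}
$$

*Proof. Step 1: A convex substitute for $\mathcal E$.* By P2 we can choose $A$ with $(2-\omega_1)^{-1}<A<(\omega_1+2\omega_2)^{-1}$. In particular $A>1/2$. Choose $\eta>0$ so small that

$$
A(2-\omega_1)>1+\eta,\qquad A(\omega_1+2\omega_2)<1-\eta,\qquad 2A(1-\eta)>(1+\eta)^2 .\tag{3.2}
$$

Let $\psi$ be a smooth compactly supported function equal to one on the unit ball, and put

$$
F(x)=\tfrac12|x|_H^2+\psi(x/r)\big(\mathcal E(x)-\tfrac12|x|_H^2\big).
$$

As $x\to0$, the bracket, its gradient and its Hessian are $o(|x|^2)$, $o(|x|)$ and $o(1)$, respectively. For small $r$ we therefore have $F\in\mathcal C^2$ and

$$
F=\mathcal E\ \text{ on }\{|x|\le r\},\qquad(1-\eta)H\le\nabla^2F\le(1+\eta)H\ \text{ on }\mathbb R^d .
$$

Define

$$
G(z)=\gamma F(x)+m\nabla F(x)\cdot v+\frac{Am^2}{\gamma}|v|_H^2+\frac{\lambda}{\kappa(1+\theta)}F(y).
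$$

Since $F\ge\frac{1-\eta}2|\cdot|_H^2$ and $|\nabla F(x)\cdot v|\le(1+\eta)|x|_H|v|_H$, the last inequality in (3.2) shows that $G$ is comparable to $|z|^2$.

*Step 2: The drift of $G$.* Let $f=\lambda_1p+\lambda_2(u-x)$ and $\Pi=\lambda_1|p|_H^2+\lambda_2|u-x|_H^2$. Strong convexity gives

$$
\begin{aligned}
\mathcal L_u\big[\gamma F(x)+m\nabla F(x)\cdot v\big]&=m\,v\cdot\nabla^2F(x)v+\nabla F(x)\cdot f\\
&\le(1+\eta)m|v|_H^2-\tfrac{1-\eta}2\Pi+\lambda_1F(y)+\lambda_2F(u)-\lambda F(x).
\end{aligned}\tag{3.3}
$$

Next, $|f|_H^2\le\lambda\Pi$ and $m\lambda=\omega_1^2\gamma^2/2$. Hence $2m\,v\cdot Hf\le\omega_1\gamma m|v|_H^2+\omega_1\gamma\Pi/2$. The Itô term of $m^2|v|_H^2$ is at most $\omega_2\gamma\Pi$. It follows that

$$
\mathcal L_u\Big[\frac{m^2}\gamma|v|_H^2\Big]\le-(2-\omega_1)m|v|_H^2+\Big(\frac{\omega_1}2+\omega_2\Big)\Pi .\tag{3.4}
$$

For the memory variable,

$$
\mathcal L_uF(y)=\kappa S\,\nabla F(y)\cdot(x-y)\le\kappa S\big(F(x)-F(y)\big)-\kappa\theta\tfrac{1-\eta}2|p|_H^2 .\tag{3.5}
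$$

Let $O=\{z:\max(|x|,|y|)>r\}$. The product $\tanh\big(\beta(\mathcal E(y)-\mathcal E(x))\big)\big(F(x)-F(y)\big)$ is nonpositive outside $O$, and it is at most $CQ$ on $O$. So we may replace $S$ by $1+\theta$ on the right of (3.5), at the cost of $CQ\mathbf 1_O$. Combining (3.2)–(3.5), we obtain

$$
\mathcal L_uG\le-c\mathcal D+\lambda_2\big(F(u)-F(y)\big)+CQ\mathbf 1_O .\tag{3.6}
$$

Without memory, (3.6) follows from (3.2)–(3.4) alone, since $y=x$ and $p=0$.

*Step 3: The consensus point.* Suppose that $\langle\mathcal E(y)\rangle\le ar^2$. Then $Z_\alpha\ge e^{-\alpha ar^2}$ by Lemma 2.2, so $d\varrho^\alpha/d\varrho\le1$ on $\{|y|>r\}$ by A1. Also $|F(y)-\mathcal E(y)|\le C|y|^2\mathbf 1_{|y|>r}$. Convexity of $F$ and Lemma 2.2 give

$$
F(u)\le\int F\,d\varrho^\alpha\le\int\mathcal E\,d\varrho+C\int_{|y|>r}|y|^2d\varrho\le\langle F(y)\rangle+C\langle Q\mathbf 1_O\rangle .
$$

Choose $q_1>0$ with $O\subset\{Q>q_1\}$. Averaging (3.6), we find $c_1,C_2>0$ such that

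$$
\langle\mathcal L_uG\rangle\le-2c_1\langle\mathcal D\rangle+C_2\langle Q\mathbf 1_{Q>q_1}\rangle .\tag{3.7}
$$

*Step 4: Absorbing the far field.* Let $\eta'>0$. Since $\int_0^{q_1}ds/s=\infty$, there are $q_0\in(0,q_1)$ and $\Phi\in\mathcal C^2([0,\infty))$ with

$$
\Phi=0\text{ on }[0,q_0],\qquad\Phi'=2C_2/c_Q\text{ on }[q_1,\infty),\qquad0\le s\Phi''(s)\le\eta' .
$$

By (2.8) and $|\nabla_vQ|^2\le CQ$,

$$
\mathcal L_u\Phi(Q)\le\Phi'(Q)\big(-c_QQ+C_Q|u|^2\big)+C_3\eta'\mathcal D,
$$

where $C_3$ does not depend on $\Phi$. Fix $\eta'=c_1/C_3$. If $C_Q|u|^2\le c_Qq_0/2$, we obtain

$$
\mathcal L_u\Phi(Q)\le-\tfrac{c_Q}2\Phi'(Q)Q+c_1\mathcal D\le-C_2Q\mathbf 1_{Q>q_1}+c_1\mathcal D .\tag{3.8}
$$

Set $\Psi=G+\Phi(Q)$, which satisfies the stated bounds. By Lemma 2.2, $a|u|^2\le\langle\mathcal E(y)\rangle\le C\langle\Psi\rangle$. The two smallness conditions used above therefore hold if $\langle\Psi\rangle\le\varepsilon_0$ with $\varepsilon_0$ small. Adding (3.7) and the average of (3.8) proves (3.1). ∎

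The next lemma turns finite total dissipation into exponential consensus.

**Lemma 3.2.** *Assume P1. There are $\chi_1>0$ and $N_0<\infty$, independent of $\alpha$, such that the following holds for $N_0\le N\le\infty$ and $t_0\ge0$. Almost surely on the event*

$$
\sup_{t\ge t_0}\Delta_t(x^*)\le1,\qquad\int_{t_0}^\infty\langle\mathcal D\rangle_t\,dt<\infty,\tag{3.9}
$$

*there is $\tilde x\in\mathbb R^d$ with $\ \sup_{t\ge0}e^{\chi_1t}\big(\Delta_t(\tilde x)+|u_t-\tilde x|^2\big)<\infty$.*

*Proof.* Write $\bar Z=\langle Z\rangle$ and $\tilde Z=Z-\bar Z$, and similarly for the components and for $Y$. Put

$$
\mathcal V=\langle|\tilde X|^2+|P|^2+|V|^2\rangle\le\langle\mathcal D\rangle .
$$

In Steps 1–3 we work at times when $\Delta_t(0)\le1$. Constants $C_\alpha$ may depend on $\alpha$.

*Step 1: The nonlinear terms are quadratic.* Let $\vartheta=S(X,Y)-1-\theta$. By A2,

$$
|\vartheta|\le\min\{1,\ \beta L(|X|+|Y|)|P|\}\le C(|P|+|\tilde X|).
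$$

For the last step, note that $|X|,|Y|\le2$ when $|P|+|\tilde X|\le1$. It follows that $\langle\vartheta^2\rangle+|\langle\vartheta P\rangle|\le C\mathcal V$.

By A1 and A2, the function $e^{-\alpha\mathcal E}$ is globally Lipschitz. Moreover, $\langle e^{-\alpha\mathcal E(Y)}\rangle\ge e^{-\alpha L}$. Hence $w:=u-\bar Y$ satisfies

$$
|w|=\frac{\big|\big\langle\tilde Y\,(e^{-\alpha\mathcal E(Y)}-e^{-\alpha\mathcal E(\bar Y)})\big\rangle\big|}{\langle e^{-\alpha\mathcal E(Y)}\rangle}\le C_\alpha\mathcal V .\tag{3.10}
$$

*Step 2: The means.* Let $M^i$ be the martingale part of $mV^i$. Since $u-\bar X=\bar P+w$,

$$
d\bar P=\big(-\kappa(1+\theta)\bar P-\bar V-\kappa\langle\vartheta P\rangle\big)dt,\qquad m\,d\bar V=(\lambda\bar P-\gamma\bar V+\lambda_2w)\,dt+d\bar M .
$$

The $2\times2$ matrix of the linear part has negative trace and positive determinant. So there is a positive definite quadratic form $\mathcal R(\bar P,\bar V)$ whose derivative along the linear flow is $-2(|\bar P|^2+|\bar V|^2)$. Without memory take $\mathcal R=m|\bar V|^2/\gamma$.

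The quadratic variation of $\bar M$ grows at rate at most $C(\mathcal V+|w|^2)/N$. By Step 1 and Young's inequality,

$$
\operatorname{drift}\mathcal R\le-|\bar P|^2-|\bar V|^2+C\mathcal V/N+C_\alpha\mathcal V^2 .\tag{3.11}
$$

*Step 3: The fluctuations.* Subtracting the means gives

$$
d\tilde X=\tilde V\,dt,\qquad d\tilde P=(-\kappa S\tilde P-\tilde V+g)\,dt,\qquad m\,d\tilde V=(-\gamma\tilde V+\lambda_1\tilde P-\lambda_2\tilde X)\,dt+d(M-\bar M).
$$

Here $g=\kappa(\langle\vartheta P\rangle-\vartheta\bar P)$ satisfies $\langle|g|^2\rangle\le C\mathcal V^2$. The averaged quadratic variation of $M_k-\bar M_k$ grows at rate

$$
\Big(1-\frac1N\Big)\Big(\sigma_1^2\langle\tilde P_k^2\rangle+\sigma_2^2\langle\tilde X_k^2\rangle+\sigma_1^2\bar P_k^2+\sigma_2^2(\bar P_k+w_k)^2\Big).
$$

Since $\partial_v^2q$ is a positive constant, P1 and Young's inequality give

$$
\operatorname{drift}\langle Q(\tilde Z)\rangle\le-c\langle Q(\tilde Z)\rangle+C_4|\bar P|^2+C_\alpha\mathcal V^2 .\tag{3.12}
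$$

The functional $\mathcal H=\langle Q(\tilde Z)\rangle+(C_4+1)\mathcal R$ is comparable to $\mathcal V$. By (3.11) and (3.12), there are $\chi_1$ and $N_0$, independent of $\alpha$, such that for $N\ge N_0$,

$$
\operatorname{drift}\mathcal H\le-\chi_1\mathcal H+C_\alpha\mathcal H^2 .
$$

*Step 4: Conclusion.* Consider the process

$$
\mathcal H_t\exp\Big(\chi_1t-C_\alpha\int_{t_0}^t\mathcal H_s\,ds\Big),\qquad t\ge t_0,
$$

stopped when $\Delta_t(0)$ first exceeds $1$. It is a nonnegative continuous local supermartingale, so its paths are almost surely bounded. For $N=\infty$ it is a nonincreasing function.

On the event (3.9) it is never stopped, and $\int_{t_0}^\infty\mathcal H\,dt<\infty$. Thus $\mathcal V_t=O(e^{-\chi_1t})$. Since $|\frac d{dt}\bar X|\le\sqrt{\mathcal V}$, the mean position converges to some $\tilde x$, with $|\bar X_t-\tilde x|^2=O(e^{-\chi_1t})$. Together with (3.10), this proves the claim. ∎

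### 3.2. Convergence of PSO to a Point near the Global Minimizer

**Theorem 3.3.** *Consider the mean-field dynamics, with or without memory. Assume A1–A4, P1 and P2. There are $C,\chi,\alpha_0>0$, independent of $\alpha$, such that for every $\alpha\ge\alpha_0$,*

$$
\mathbb E\big[|X_t-x^*|^2+|Y_t-x^*|^2+|V_t|^2\big]\le C\Big(e^{-\chi t}+\frac{\log\alpha}\alpha\Big)\qquad\text{for all }t\ge0 .\tag{3.13}
$$

*Moreover, there are $\tilde x_\alpha\in\mathbb R^d$ and $C_\alpha<\infty$ such that*

$$
\Delta_t(\tilde x_\alpha)+|u_t-\tilde x_\alpha|^2\le C_\alpha e^{-\chi t}\qquad\text{for all }t\ge0,\tag{3.14}
$$

*and*

$$
|\tilde x_\alpha-x^*|^2+\mathcal E(\tilde x_\alpha)-\mathcal E(x^*)\le C\,\frac{\log\alpha}{\alpha}.\tag{3.15}
$$

**Remark 3.4.** Condition P2 implies $\sigma_2^2<\gamma\lambda_2$. By Lemma 2.6, it therefore implies P1 when $\lambda_1=\sigma_1=0$, or when $\kappa\theta$ is large.

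For example, the Rastrigin function has $K_H=1$. The choice $m=0.1$, $\gamma=0.9$, $\lambda_2=1$, $\sigma_2^2=0.4$, $\lambda_1=\sigma_1=0$ gives $\omega_1+\omega_2<0.95$. It is admissible in every dimension and for all $\kappa,\theta,\beta>0$.

Under the classical PSO coupling $\sigma_j^2=\lambda_j^2/3$ studied in [7], P2 becomes $\sqrt{2m\lambda}+\frac13K_H\max_j\lambda_j<\gamma$.

*Proof of Theorem 3.3.* Take $\chi$ from Theorem 2.7 and put $t_\alpha=\chi^{-1}\log\alpha$. For large $\alpha$, that theorem gives (3.13) on $[0,t_\alpha]$, as well as

$$
\langle\Psi(Z_{t_\alpha})\rangle\le C\log\alpha/\alpha<\varepsilon_0 .
$$

By Itô's formula and Lemma 3.1, $\frac d{dt}\langle\Psi\rangle\le-c_1\langle\mathcal D\rangle$ as long as $\langle\Psi\rangle\le\varepsilon_0$. The regularity of $\Psi$ suffices here because $X$ and $P$ have finite variation. By continuity, the level $\varepsilon_0$ is never reached after time $t_\alpha$. Hence

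$$
\langle\Psi(Z_t)\rangle+c_1\int_{t_\alpha}^t\langle\mathcal D\rangle_s\,ds\le C\,\frac{\log\alpha}\alpha\qquad\text{for all }t\ge t_\alpha .
$$

This proves (3.13), and it verifies (3.9) for large $\alpha$. Lemma 3.2 gives (3.14) after replacing $\chi$ by $\min\{\chi,\chi_1\}$. Letting $t\to\infty$ in (3.13) and using $\mathcal E(x)\le L|x|^2$ gives (3.15). ∎

## 4. A Holistic Convergence Statement for PSO with Finitely Many Particles

Proposition 2.5 and Lemmas 3.1 and 3.2 apply to empirical measures. We can therefore treat the interacting system without comparing it to its mean-field limit.

**Theorem 4.1.** *Consider (1.1)–(1.2) with $N<\infty$, with or without memory. Assume A1–A4, P1 and P2. There are $C,\chi_1>0$ with the following property. Let $\varepsilon,\delta\in(0,\frac12]$, and suppose that*

$$
\alpha\ge\frac C{\varepsilon\delta}\log\frac1{\varepsilon\delta},\qquad N\ge(\varepsilon\delta)^{-C}.
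$$

*Then, with probability at least $1-\delta$, both of the following hold.*

1. *For all $t\ge C\log\frac1{\varepsilon\delta}$,*
$$
\frac1N\sum_{i=1}^N\big(|X^i_t-x^*|^2+|Y^i_t-x^*|^2+|V^i_t|^2\big)\le\varepsilon .
$$
2. *There is a random point $\tilde x$ with $|\tilde x-x^*|^2\le\varepsilon$ and $\sup_{t\ge0}e^{\chi_1t}\Delta_t(\tilde x)<\infty$.*

*Proof.* Let $N\ge N_0$, and let $t_*\in[T,\alpha/C_0]$ be a time to be chosen in Step 3.

*Step 1: Reaching the minimizer.* Let $b(t)$ be the right-hand side of (2.4), and let $\Omega_*\in\mathcal F_{t_*}$ be the event that (2.4) holds. Put $\varsigma=t_*\wedge\inf\{t:|u_t|^2>b(t)\}$. Itô's formula, (2.8), localization and Fatou's lemma give

$$
\mathbb E\big[e^{c_Q\varsigma}\langle Q(Z_\varsigma)\rangle\big]\le\mathbb E\langle Q(Z_0)\rangle+C_Q\int_0^{t_*}e^{c_Qs}b(s)\,ds .
$$

On $\Omega_*$ we have $\varsigma=t_*$. With $\chi$ as in the proof of Theorem 2.7, it follows that

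$$
\mathbb E\big[\mathbf 1_{\Omega_*}\langle\Psi(Z_{t_*})\rangle\big]\le C\Big(e^{-\chi t_*}+\frac{t_*}\alpha\Big).\tag{4.1}
$$

*Step 2: Staying there.* Choose $c_2\in(0,\varepsilon_0]$ such that $c_2\Delta_t(0)\le\langle\Psi(Z_t)\rangle$. Let $\varsigma'=\inf\{t\ge t_*:\langle\Psi(Z_t)\rangle\ge c_2\varepsilon\}$. By Lemma 3.1, the process

$$
\mathbf 1_{\Omega_*}\Big(\langle\Psi(Z_{t\wedge\varsigma'})\rangle+c_1\int_{t_*}^{t\wedge\varsigma'}\langle\mathcal D\rangle_s\,ds\Big),\qquad t\ge t_*,
$$

is a nonnegative local supermartingale. Its initial value is integrable, so it is a supermartingale. The maximal inequality, (4.1) and Proposition 2.5 give

$$
\mathbb P\big(\Omega_*^c\cup\{\varsigma'<\infty\}\big)\le\frac{e^{C_0t_*}}N+\frac{C_5}{\varepsilon}\Big(e^{-\chi t_*}+\frac{t_*}\alpha\Big).\tag{4.2}
$$

On the complementary event, $\Delta_t(0)\le\varepsilon$ for all $t\ge t_*$. A nonnegative supermartingale is almost surely bounded, so $\int_{t_*}^\infty\langle\mathcal D\rangle\,dt<\infty$ there as well. Lemma 3.2 provides $\tilde x$, and letting $t\to\infty$ gives $|\tilde x|^2\le\varepsilon$.

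*Step 3: Choice of $t_*$.* Take $t_*=C_6\log\frac1{\varepsilon\delta}$. Since $\varepsilon\delta\le1/4$, we can fix $C_6$, independently of $\varepsilon$ and $\delta$, so that $t_*\ge T$ and $C_5e^{-\chi t_*}\le\varepsilon\delta/3$. If the constant $C$ in the statement is large enough, then $t_*\le\alpha/C_0$, $N\ge N_0$, and each of the other two terms in (4.2) is at most $\delta/3$. ∎

## 5. Conclusions

For objectives with a unique nondegenerate minimizer and quadratic growth, continuous-time PSO converges globally from every initial law satisfying A3, under parameter conditions that do not depend on $\alpha$. The result covers inertia, memory and the degenerate anisotropic noise. It holds on the whole time axis, both in the mean-field regime and for finite swarms.

Several questions remain open. Condition P1 is sharp when $\lambda_1=\sigma_1=0$, but we do not know whether P2 is needed for the limit $t\to\infty$ at fixed $\alpha$. The constants, including the exponent in Theorem 4.1, depend on the dimension, and we do not claim that the rates are optimal. Time discretization and the unregularized personal best, $\theta=0$ and $\beta=\infty$, are not covered.
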